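# Hessian-Aware Diffusions Approximate SGD to Order Two, Uniformly in the Smoothness Parameter

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hessian-Aware Stochastic Modified Equation (HA-SME) of Li, Shen, Zhang and He is meant to describe Stochastic Gradient Descent (SGD) when the stepsize $\eta$ is comparable to the inverse smoothness parameter $1/\lambda$. Its known error bound, however, contains a term $\eta^3\lambda^3$ and gives no convergence in that regime. We prove that the weak error is $O(\eta^2)$ whenever $\eta\lambda\le1-\delta$, without convexity or bounded gradients. The constant depends only on $\delta$, the horizon, the initial optimality gap, and bounds on the noise and on third and fourth derivatives. The rate is sharp, and the classical modified equations have order at most $1/2$ on the same class. One auxiliary vector extends the guarantee to $\eta\lambda\le2-\delta$, provided no Hessian eigenvalue is within $\delta/\eta$ of $1/\eta$. The bound also holds for the Stochastic Principal Flow, contrary to a conjecture of Li et al. Finally, we give a sharp dimension-free condition for HA-SME to exist and, for Gaussian noise, a total variation bound on whole trajectories.

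## 1 Introduction

Let $f(x)=\mathbb E F(x;\xi)$ be a smooth objective on $\mathbb R^d$. This paper concerns constant-stepsize SGD,
$$x_{k+1}=x_k-\eta\nabla F(x_k;\xi_k),\tag{1}$$
with i.i.d. samples $\xi_k$ and deterministic $x_0$. Standard stepsizes are of order $1/\lambda$, where $\lambda=\sup_x\|\nabla^2f(x)\|$. A guarantee for a stochastic differential equation (SDE) model of (1) should therefore remain informative when $\eta\lambda$ is of order one.

**Existing approximations and their limits.** The stochastic modified equations SME-1 and SME-2 (Li, Tai and E, 2019) are the cases $\theta=0$ and $\theta=1$ of
$$dX_t=-\nabla\Big(f+\frac{\theta\eta}{4}|\nabla f|^2\Big)(X_t)\,dt+\sqrt{\eta\Sigma(X_t)}\,dW_t,$$
where $\Sigma$ is the gradient covariance. They have weak orders one and two for a fixed objective. Li, Shen, Zhang and He (2026), cited below as Li et al., introduced HA-SME to reduce the dependence on $\lambda$. With $s=\sup|\nabla f|$, their Section 5.2 bounds its weak error on $[0,T]$ by
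$$O\big((\eta^2s^3+\eta^3s^4\lambda^3)\,\mathcal M(T)\big)\tag{2}$$
for sufficiently small $\eta$. Here $\mathcal M(T)$ measures eight derivatives of the test function propagated by SGD. For convex losses they deduce $O(\eta^2s^3)$, once $\eta$ is small enough to absorb the second term.

The smoothness parameter enters (2) in three ways.

- The second term does not tend to zero when $\eta\lambda$ is fixed.
- Landau's inequality gives $\lambda^2\le2s\sup\|\nabla^3f\|$. With third derivatives held fixed, even the leading factor $s^3$ is at least of order $\lambda^6$.
- Without convexity, $\mathcal M(T)$ may grow exponentially in $\lambda$.

We therefore ask:

> *Can an SDE keep weak order two when the curvature is as large as the inverse stepsize?*

**Our contributions.** We answer this question affirmatively.

- **An error bound free of $\lambda$.** For $\eta\lambda\le1-\delta$, HA-SME has weak error $O(\eta^2)$ on nonconvex objectives, with no dependence on $\lambda$ or $s$ (Theorem 2). The bound is uniform in time if $f$ is strongly convex. Proposition 1 gives a matching lower bound.
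- **Stepsizes beyond $1/\lambda$.** A real diffusion on $\mathbb R^{2d}$ achieves the same rate up to $\eta\lambda\le2-\delta$, away from Hessian eigenvalues equal to $1/\eta$. Already for $d=1$, the state space has to be enlarged.
- **Degenerate noise.** The rate survives if the diffusion matrix is left as $\eta\Sigma$, so every covariance is covered. This removes a dependence on $\lambda$ that Li et al. conjectured to be necessary.
- **Sharp existence.** If $\Sigma$ has condition number $\chi$, HA-SME exists for $\eta\lambda$ up to order $\chi^{-1/2}$ (Theorem 1). The earlier threshold was of order $d^{-1/2}\chi^{-1}$.
- **Whole trajectories.** For additive Gaussian noise, SGD and HA-SME stay close in total variation for $o(\eta^{-4})$ iterations in any region where the gradient is bounded (Theorem 3). This controls exit times and exit locations.

### 1.1 Related Work

**Diffusion approximation of SGD.** Finite-time weak estimates appear in Li, Tai and E (2019) and in Feng, Li and Liu (2017), whose telescoping along the SGD semigroup we use. Uniform-in-time estimates under strong convexity were obtained by Feng et al. (2019), Li and Wang (2022) and Bréhier et al. (2024). Cerrai et al. (2026) treat Hilbert spaces. To our knowledge, none of these estimates is uniform in $\lambda$.

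**Large stepsizes.** The drift of HA-SME is the Principal Flow of Rosca et al. (2023), who use complex logarithms to describe overshooting. Our auxiliary variable is a real form of that idea. Rod Flow (Regis and Chewi, 2026) and Edge Flow (Marion, 2026) track the center and extent of the oscillations of gradient descent at the edge of stability. We stay below that edge and approximate the law of each stochastic iterate.

**Techniques.** Linearizing at each step is the principle of local linearization (Ozaki, 1992) and of exponential Rosenbrock methods (Hochbruck et al., 2009). We use it in reverse, viewing SGD as such a scheme for HA-SME. Our correction of the test function is in the spirit of postprocessing (Vilmart, 2015). The entropy estimate follows the approach of Bogachev, Röckner and Shaposhnikov (2016); see also Ren and Wang (2023).

### 1.2 Paper Structure

Section 2 fixes the setting and Section 3 defines the models. Section 4 states the main theorem and the lower bounds. Section 5 treats trajectories, and Section 6 lists open problems. Proofs are in Appendices A–C.

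## 2 Preliminaries

### 2.1 Notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for operator norms, $\|\cdot\|_1$ for the trace norm, and $A:B=\operatorname{tr}(A^\top B)$. Put
$$g=\nabla f,\quad H=\nabla^2f,\quad M=I-\eta H,\quad \zeta(x)=\nabla F(x;\xi)-g(x),\quad\Sigma=\mathbb E\,\zeta\zeta^\top,$$
$$\rho=\sup_x\|\nabla^3f(x)\|,\qquad\Delta=f(x_0)-\inf f.$$
The noise is *additive Gaussian* if $\zeta$ is a Gaussian vector that does not depend on $x$.

For $v\in C^3$, let $Dv(x)=\sum_{i=1}^3\|\nabla^iv(x)\|$ and $[v]=\sup_xDv(x)$. Let $Pv(x)=\mathbb E\,v(x-\eta\nabla F(x;\xi))$ and $u^j=P^ju$.

If $M=\sum_mm\,\Pi_m$ is the spectral decomposition and $h$ is a function of two variables, we write
$$h_M(\Sigma)=\sum_{m,m'}h(m,m')\,\Pi_m\Sigma\,\Pi_{m'}.$$

### 2.2 Assumptions

**Assumption 1 (regularity).** The functions $f$ and $F(\cdot;\xi)$ are $C^4$, $f$ is bounded below, and $\mathbb E\zeta(x)=0$. For some $b\ge1$ and all $x,\xi$,
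$$\mathbb E\,e^{|\zeta(x)|^2/b^2}\le2,\qquad\max\{\|\nabla\zeta(x)\|,\ \|\nabla^3F(x;\xi)\|,\ \|\nabla^4F(x;\xi)\|\}\le b.$$

The constant $b$ bounds neither $g$ nor $H$. For bounded noise, as in Li et al., a bound on $\nabla\zeta$ follows from the noise bound and the third derivatives by Landau's inequality.

**Assumption 2 (stepsize).** We have $0<\eta\le1$. For some $\delta\in(0,\frac12)$, every $M(x)$ has spectrum in
$$\mathcal I_\delta=[-1+\delta,-\delta]\cup[\delta,1/\delta].$$

We speak of the *monotone regime* if all spectra lie in $[\delta,1/\delta]$. This holds whenever $\eta\lambda\le1-\delta$. A typical example is $f(x)=\frac12x^\top Qx+f_0(x)$, with $Q\succeq0$ of norm comparable to $1/\eta$ and a fixed nonconvex $f_0\in C_b^4$.

### 2.3 The Hessian-Aware Equation

Let $\phi(m)=\log|m|/(m-1)$, with $\phi(1)=1$. For $M\succ0$, HA-SME reads
$$dX_t=-\phi(M)g\,dt+\sqrt{\eta S}\,dW_t,\qquad S=h_M(\Sigma),\quad h(m,m')=\phi(mm'),\tag{3}$$
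with coefficients evaluated at $X_t$. It is defined when $S\succeq0$. The Stochastic Principal Flow (SPF) has the same drift and $S=\Sigma$.

## 3 A Lifted Hessian-Aware Equation

A negative eigenvalue of $M$ reverses a coordinate at each step. We realize this reversal as half a rotation in an auxiliary plane. Define
$$\begin{array}{llll}
J(m)=0,&\psi(m)=1,&c_t(m)=m^t&\text{for }m>0,\\[2pt]
J(m)=\pi/\sqrt{1-m},&\psi(m)=-\log|m|,&c_t(m)=|m|^t\cos\pi t&\text{for }m<0,
\end{array}$$
and $q(m,m')=\int_0^1c_t(m)c_t(m')\,dt$. For positive arguments, $q(m,m')=1/\phi(mm')$.

**Definition 1.** The *lifted equation* for $Z=(X,Y)\in\mathbb R^{2d}$, with $Z_0=(x_0,0)$, is
$$\begin{aligned}dX_t&=-\big(\phi(M)g+\eta^{-1}J(M)Y_t\big)dt+\sqrt{\eta S}\,dW_t,\\ dY_t&=\big(J(M)g-\eta^{-1}\psi(M)Y_t\big)dt.\end{aligned}\tag{4}$$
We allow three choices of $S$.

- **(H)** In the monotone regime, the matrix in (3), assumed positive semidefinite.
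- **(C)** If $\Sigma$ and $H$ commute everywhere, $S=h_M(\Sigma)$ with $h(m,m')=(q(m,m)q(m',m'))^{-1/2}$.
- **(P)** The plain choice $S=\Sigma$, which is always available.

In the monotone regime $Y\equiv0$, so **(H) is exactly HA-SME and (P) is exactly SPF**. Under Assumptions 1–2 the coefficients are continuous with linear growth (Lemma 2). Hence weak solutions exist and have all moments (Ikeda and Watanabe, 1989, Section IV.2). Our estimates hold for every weak solution.

Equation (4) dissipates the energy $\mathcal E(x,y)=f(x)-\inf f+|y|^2/(2\eta)$. Its drift is $-A(X_t)\nabla\mathcal E(Z_t)$, where
$$A=\begin{pmatrix}\phi(M)&J(M)\\-J(M)&\psi(M)\end{pmatrix}.$$
Set also $B=-A\operatorname{diag}(\eta H,I)$ and $E_1=(I\ \ 0)$.

**Lemma 1.** If $M$ is invertible, then $E_1e^{tB}E_1^\top=c_t(M)$ and $E_1\big(\int_0^1e^{tB}dt\big)A=E_1$.

Thus, when the Hessian and $S$ are frozen at $x$, the first component after time $\eta$ has law $\mathcal N(x-\eta g(x),\eta^2q_M(S))$, whatever the initial value of $Y$. Choices (H) and (C) give $q_M(S)=\Sigma$.

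The next result determines when (H) is available.

**Theorem 1 (sharp positivity condition).** Let $M\succ0$, $\|\log M\|\le a$ with $a>0$, and $0\prec\sigma_-I\preceq\Sigma\preceq\sigma_+I$. The matrix $S$ in (3) satisfies
$$\lambda_{\min}(M^{1/2}SM^{1/2})\ge\frac12\Big[(\sigma_++\sigma_-)\frac a{\sinh a}-(\sigma_+-\sigma_-)\Big].$$
For all $a,\sigma_-,\sigma_+$, equality is attained in dimension two. Hence, with $\chi=\sigma_+/\sigma_-$, we have $S\succeq0$ for all such $M,\Sigma$ in all dimensions if and only if
$$\frac{\chi-1}{\chi+1}\le\frac a{\sinh a}.$$

**Remark 1.** One may take $a=-\log(1-\eta\lambda)$. For large $\chi$ the resulting threshold is $\eta\lambda\approx\sqrt{12/\chi}$, compared with about $1/(2\sqrt d\,\chi)$ in Section 4 of Li et al. At $\eta\lambda=1/2$, every $\chi\le25$ is allowed in every dimension.

## 4 Approximation Error Analysis

### 4.1 A Guarantee Uniform in the Smoothness Parameter

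Set $\varepsilon=\rho$ if the noise is additive Gaussian and $S$ is given by (H) or (C). Set $\varepsilon=1$ otherwise.

**Theorem 2 (main theorem).** Let Assumptions 1–2 hold and let $(X,Y)$ solve (4) with (H), (C) or (P). For $u\in C^3$ with $[u]<\infty$, put $e_n=|\mathbb Eu(x_n)-\mathbb Eu(X_{n\eta})|$.

**(a)** For $n\eta\le T$,
$$e_n\le C(\delta,b,\Delta,T)\,\varepsilon\,[u]\,\eta^2.$$

**(b)** If $H\succeq-\ell I$ with $\ell\ge0$, then for $n\eta\le T$,
$$e_n\le C(\delta,b)\,e^{(3\ell+9b)T}(1+\Delta+T)\,\varepsilon\,[u]\,\eta^2.$$

**(c)** If $H\succeq\mu I$ with $\mu>0$ and $\eta\le\min\{\delta/\mu,\ \mu/(8b^2)\}$, then
$$\sup_{n\ge0}e_n\le C(\delta,b,\mu)(1+\Delta)\,\varepsilon\,[u]\,\eta^2.$$

**(d)** In case (H), if $s<\infty$, then
$$e_n\le C(\delta,b)\,\varepsilon\,(1+s^2)\,\eta^2\cdot\eta\sum_{j<n}[u^j].$$

The constants depend only on the listed arguments. In particular, the dimension enters only through those arguments.

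Part (d) compares directly with (2), since $\eta\sum_{j<n}[u^j]=O(\mathcal M(T))$. It deletes the term $\eta^3s^4\lambda^3$, lowers the power of $s$, and uses three derivatives instead of eight. Part (a) removes $s$ and $\mathcal M(T)$ as well.

The proof avoids expanding in powers of $\eta H$. Lemma 1 gives a local error of order $\eta^3(1+|\nabla\mathcal E|^2)$. The squared gradient may be as large as $1/\eta$, but its time integral is controlled by the dissipated energy. Error amplification is governed by negative curvature, and Assumption 1 bounds the negative curvature on each sublevel set independently of $\lambda$.

**Remark 2 (the conjecture on SPF).** For convex losses, Li et al. bound the error of SPF by $O(\eta^2(s^3+\lambda))$ and conjecture that the dependence on $\lambda$ cannot be improved. Theorem 2 removes both $\lambda$ and $s$ from this bound. SPF does make a covariance error of order $\eta^2$ at each step when $\eta\lambda$ is of order one. That error has the form $\eta^2(MKM-K)$ with $K$ bounded, so it telescopes along the trajectory.

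### 4.2 Lower Bounds

The following examples are one-dimensional and noise-free. For small $\eta$ they are convex and satisfy Assumptions 1–2 with fixed $\delta$ and $b$.

**Proposition 1.**

1. Fix $f_0\in C_c^\infty(\mathbb R)$ equal to $x^3/6$ on $[-2,2]$. Let $f=x^2/(4\eta)+f_0$ and $u(x)=x$. For small $\eta$ and all $x_0\in(0,1]$, HA-SME has $e_1\ge c\,\Delta\eta^2$.
2. For $f=x^2/(4\eta)$ and $u(x)=x$, both SME-1 and SME-2 have $e_1\ge c\sqrt{\Delta\eta}$.
3. Let $f=3x^2/(4\eta)$, $u=\tanh$ and $r=\sqrt{4\Delta\eta/3}$. Every strong Markov process on $\mathbb R$ with continuous paths has $e_1\ge\tanh(r/2)$ for one of the initial points $\pm r$.

Here $c>0$ is an absolute constant.

So the order in Theorem 2 and the linear dependence on $\Delta$ in part (b) are sharp. The classical models lose their order already in the initial transient. The third example shows why a lift is needed.

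## 5 Exact Recovery and Escape Beyond Quadratics

The factor $\varepsilon$ vanishes for quadratics with additive Gaussian noise in cases (H) and (C). In fact the whole trajectory is then recovered.

**Proposition 2.** Let $f$ be any quadratic, let the noise be additive Gaussian, and let $\eta>0$ be such that $M$ is invertible. With (H) or (C), the sequences $(X_{k\eta})_{k\ge0}$ and $(x_k)_{k\ge0}$ have the same law.

**Remark 3.** For $M\succ0$ this is essentially due to Li et al., and Theorem 1 enlarges its range. For $\eta\lambda>1$, their Section 6.3 asks for a complex process whose imaginary part vanishes on the grid. With $d=1$, positive curvature and nonzero noise, its matching conditions force the pseudo-covariance to exceed the covariance in modulus, which is impossible. In (4), $Y$ is allowed to fluctuate on the grid.

Theorem 2 does not separate HA-SME from SPF, but total variation does. For $f=x^2/(4\eta)$ and standard Gaussian noise, one step of SPF has variance $3\eta^2/(8\log2)\approx0.54\eta^2$, whereas SGD has variance $\eta^2$. Their total variation distance is a positive constant. For HA-SME we have the following stability result.

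For a Borel set $U$, stop each of the sequences $(x_k)$ and $(X_{k\eta})$ at the first index $\tau$ at which it lies outside $U$. Let $\mathbb P_n$ and $\mathbb Q_n$ be their respective laws up to index $n$.

**Theorem 3.** Let Assumptions 1–2 hold in the monotone regime with additive Gaussian noise. Let $X$ be HA-SME, and suppose $S\succeq\sigma_0I$ everywhere for some $\sigma_0>0$. With $C=C(\delta,b,\sigma_0)$,
$$\mathrm{KL}(\mathbb Q_n\|\mathbb P_n)\le C\rho^2\eta^4\,\mathbb E\sum_{k<n\wedge\tau}\big(1+|g(X_{k\eta})|^4\big).\tag{5}$$
Consequently:

1. If $n\eta\le T$, then $\|\mathbb Q_n-\mathbb P_n\|_{\rm TV}\le C\rho(1+\Delta+T)\,\eta$. This includes $U=\mathbb R^d$.
2. If $|g|\le s_U$ on $U$, then $\|\mathbb Q_n-\mathbb P_n\|_{\rm TV}\le C\rho(1+s_U^2)\,\eta^2\sqrt n$ for every $n$.

Neither (5) nor the second conclusion requires $f$ to be bounded below.

Theorem 1 supplies $\sigma_0$ when its condition holds strictly. The second conclusion covers every event determined by the stopped trajectory, including the time and place of an exit before index $n$. It allows saddles with curvature of order $-1/\eta$.

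## 6 Conclusion and Future Work

Hessian-aware diffusions keep weak order two at stepsizes of order $1/\lambda$. Two restrictions remain. First, our constants deteriorate as a Hessian eigenvalue approaches $1/\eta$ or $2/\eta$. Second, they depend on third and fourth derivatives and on the fluctuations of the sample Hessians. They are therefore not uniform over sharply curved valleys, or over multiplicative noise that grows with $\lambda$. It would be interesting to find diffusion models with uniform guarantees in those cases.

## A Construction of the Models

Throughout the appendices, $c,C>0$ depend only on $\delta$ and $b$ unless stated otherwise. Subscripts on $C$ indicate further dependence.

### A.1 Proof of Lemma 1

Diagonalizing $M$ reduces the claim to a scalar $m\ne0$.

If $m>0$, then $A=\operatorname{diag}(\phi(m),1)$ and $B=\operatorname{diag}(\log m,-1)$. Both identities follow, using $\phi(m)\int_0^1m^tdt=1$.

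If $m<0$, then
$$B=(\log|m|)I+B_0,\qquad B_0=\begin{pmatrix}0&-J\\(1-m)J&0\end{pmatrix},\qquad B_0^2=-\pi^2I.$$
Hence $e^{tB}=|m|^t(\cos(\pi t)I+\pi^{-1}\sin(\pi t)B_0)$. This gives the first identity and $e^B=mI$. Since $A=-B\operatorname{diag}(1-m,1)^{-1}$,
$$\int_0^1e^{tB}dt\,A=(I-e^B)\operatorname{diag}(1-m,1)^{-1}=\operatorname{diag}(1,1-m).\qquad\blacksquare$$

### A.2 Proof of Theorem 1

Let $\Lambda=\log M$ have eigenvalues $l_i$. In its eigenbasis,
$$(M^{1/2}SM^{1/2})_{ij}=\Sigma_{ij}\,\frac{z/2}{\sinh(z/2)},\qquad z=l_i+l_j.$$
A centered logistic variable $\omega$ of scale $1/(2\pi)$ has $\mathbb E\cos(\omega z)=(z/2)/\sinh(z/2)$. The addition formula for the cosine gives
$$\begin{aligned}M^{1/2}SM^{1/2}&=\mathbb E\big[\cos(\omega\Lambda)\Sigma\cos(\omega\Lambda)-\sin(\omega\Lambda)\Sigma\sin(\omega\Lambda)\big]\\&\succeq\mathbb E\big[\sigma_-\cos^2(\omega\Lambda)-\sigma_+\sin^2(\omega\Lambda)\big]\\&=\tfrac12\big[(\sigma_++\sigma_-)\,\mathbb E\cos(2\omega\Lambda)-(\sigma_+-\sigma_-)I\big].\end{aligned}$$
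The eigenvalues of $\mathbb E\cos(2\omega\Lambda)$ are $l_i/\sinh l_i\ge a/\sinh a$. This proves the inequality.

For equality, take $M=\operatorname{diag}(e^a,e^{-a})$. Let $\Sigma$ have diagonal entries $(\sigma_++\sigma_-)/2$ and off-diagonal entries $(\sigma_+-\sigma_-)/2$. Passing to $M^{1/2}SM^{1/2}$ multiplies the diagonal by $a/\sinh a$ and leaves the other entries unchanged. The vector $(1,-1)$ attains the bound. $\blacksquare$

### A.3 Helper Lemma

**Lemma 2 (coefficient bounds).** Under Assumptions 1–2 there is a matrix field $K$, equal to zero in cases (H) and (C), such that
$$q_M(S)-\Sigma=MKM-K.\tag{6}$$
We have $\|A\|+\|B\|+\|S\|_1+\|K\|_1\le C$, and $w^\top Aw\ge c_0|w|^2$ with $c_0=c_0(\delta)>0$. The field $A$ is $C\eta\rho$-Lipschitz in operator norm. In trace norm, $S$ is $C\varepsilon$-Lipschitz and $K$ is $C$-Lipschitz. If $\Sigma$ is constant, then $S$ is $C\eta\rho$-Lipschitz.

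*Proof.* Assumption 1 gives $\mathbb E\nabla\zeta=0$, $\rho\le b$, $\|\Sigma\|_1\le b^2$ and $\|\Sigma(x)-\Sigma(x')\|_1\le2b^2|x-x'|$. The field $M$ is $\eta\rho$-Lipschitz.

We use a standard double operator integral estimate (Birman and Solomyak, 2003). Suppose $h$ is smooth near $\mathcal I_\delta^2$, or near $[\delta,1/\delta]^2$ in case (H). Extend it to $C_c^\infty(\mathbb R^2)$. Fourier inversion gives
$$h_M(\Sigma)=\iint\hat h(t,t')\,e^{itM}\Sigma e^{it'M}\,dt\,dt'.$$
Since $\|e^{itM}-e^{itM'}\|\le|t|\,\|M-M'\|$, it follows that
$$\|h_M(\Sigma)\|_1\le C_h\|\Sigma\|_1,\qquad\|h_M(\Sigma)-h_{M'}(\Sigma)\|_1\le C_h\|M-M'\|\,\|\Sigma\|_1.$$
The same argument in one variable shows that $\phi(M)$, $\psi(M)$ and $J(M)$ are bounded and Lipschitz in $M$. This proves the upper bounds and Lipschitz bounds for $A$, $B$ and $S$. The symmetric part of $A$ is $\operatorname{diag}(\phi(M),\psi(M))$, and both functions are positive on $\mathcal I_\delta$. This gives $c_0$.

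In cases (H) and (C), $q_M(S)=\Sigma$ by definition. In case (P), take $K=h_M(\Sigma)$ with
$$h(m,m')=\frac{q(m,m')-1}{mm'-1}.$$
For positive arguments, $q$ is an analytic function of $mm'$ that equals $1$ at $mm'=1$, so the singularity is removable. On the rest of $\mathcal I_\delta^2$ we have $mm'\le(1-\delta)^2$. Thus $h$ is smooth near $\mathcal I_\delta^2$ and the estimates apply. Identity (6) holds entrywise in an eigenbasis of $M$. $\blacksquare$

## B Approximation Error Analysis

Normalize $\inf f=0$. Let $\mathbb E_k$ be conditional expectation at time $k\eta$, and put $p_k=|\nabla\mathcal E(Z_{k\eta})|$. The map $\nabla\mathcal E(x,y)=(g(x),y/\eta)$ is $C/\eta$-Lipschitz. For step $k$ and $0\le t\le\eta$, define
$$L_t=\sqrt\eta\int_{k\eta}^{k\eta+t}S(X_r)^{1/2}dW_r,\qquad N_t=\int_0^tc_{1-r/\eta}(M(X_{k\eta}))\,dL_r,$$
$$\Theta_k=1+\eta^{-1}\sup_{t\le\eta}(|L_t|+|N_t|).$$
Both martingales have quadratic variation of trace at most $C\eta^2$. By Lemma 6 below,
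$$\mathbb E_ke^{r\Theta_k}\le C_r\quad\text{for every }r>0.\tag{7}$$

### B.1 The Error of One Step

Define the corrected test function $\widetilde v=v+\frac{\eta^2}2K:\nabla^2v$.

**Lemma 3.** Write $z=(x,y)=Z_{k\eta}$ and $p=p_k$. Let $v\in C^3$ with $[v]<\infty$. Suppose that
$$Dv(x+h)\le\Gamma e^{\kappa|h|/\sqrt\eta}\quad\text{for all }h\in\mathbb R^d,$$
where $\kappa\ge0$ is a constant and $\Gamma$ may depend on $x$. Then
$$\big|\mathbb E_k\widetilde v(X_{(k+1)\eta})-\widetilde{Pv}(x)\big|\le C_\kappa\,\varepsilon\,\Upsilon,\qquad\Upsilon:=\eta^3\Gamma(1+p^2)e^{C\kappa\sqrt\eta\,p}.$$

*Proof.* Shift time so that the step begins at $0$, and write $\Theta=\Theta_k$ and $x^+=x-\eta g(x)$. Matrices without an argument are evaluated at $x$. The notation $O(\cdot)$ hides $C_\kappa$.

**Step 1: size of the increment.** We have
$$|Z_t-z|\le C\int_0^t\big(p+\eta^{-1}|Z_r-z|\big)dr+\eta\Theta.$$
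By Gronwall's inequality, for $t\le\eta$,
$$|Z_t-z|\le C\eta(p+\Theta),\qquad|\nabla\mathcal E(Z_t)|\le C(p+\Theta).\tag{8}$$
The points $x^+$, $x^++N_t$ and $X_\eta$ lie in a ball around $x$ of radius $C\eta(p+\Theta)$. Put $\bar\Gamma=\Gamma e^{C\kappa(\sqrt\eta\,p+\Theta)}$. For every $w$ in this ball and every $h$, the hypothesis and (7) give
$$Dv(w+\eta h)\le\bar\Gamma e^{\kappa|h|},\qquad\eta^3\,\mathbb E_k\big[\bar\Gamma(p+\Theta)^2\big]=O(\Upsilon).\tag{9}$$

**Step 2: freezing the drift.** The drift equals $-A\nabla\mathcal E(z)+\eta^{-1}B(Z_t-z)+r_t$, where
$$r_t=-(A(X_t)-A)\nabla\mathcal E(Z_t)-AE_1^\top\big(g(X_t)-g(x)-H(X_t-x)\big).$$
Here $H(X_t-x)$ is the frozen Hessian applied to $X_t-x$. Lemma 2 and (8) give $|r_t|\le C\rho\eta^2(p+\Theta)^2$. Variation of constants and Lemma 1 yield
$$X_\eta=x^++N_\eta+R,\qquad R=E_1\int_0^\eta e^{(1-t/\eta)B}r_t\,dt.\tag{10}$$
Thus $|R|\le C\rho\eta^3(p+\Theta)^2$. By (9) and $\rho\le b\varepsilon$,
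$$\mathbb E_kv(X_\eta)=\mathbb E_kv(x^++N_\eta)+O(\varepsilon\Upsilon).$$

**Step 3: freezing the noise.** Let $G$ be an independent standard Gaussian vector. Put $U_t=c_{1-t/\eta}(M)$ and
$$\mathcal C_t=\eta\int_t^\eta U_rSU_r\,dr,\qquad V(t,w)=\mathbb E_G\,v(x^++w+\mathcal C_t^{1/2}G).$$
Then $\mathcal C_0=\eta^2q_M(S)$ and $\partial_tV=-\frac\eta2U_tSU_t:\nabla^2V$, also when $\mathcal C_t$ is singular. Since $\nabla V$ is bounded, Itô's formula gives
$$\mathbb E_kv(x^++N_\eta)-V(0,0)=\frac\eta2\,\mathbb E_k\int_0^\eta U_t\big(S(X_t)-S\big)U_t:\nabla^2V(t,N_t)\,dt.$$
As $\operatorname{tr}\mathcal C_t\le C\eta^2$, Lemma 6 and (9) give $\|\nabla^2V(t,N_t)\|\le C_\kappa\bar\Gamma$. Also $\|S(X_t)-S\|_1\le C\varepsilon\eta(p+\Theta)$. Hence the right side is $O(\varepsilon\Upsilon)$.

**Step 4: comparison with SGD.** For additive Gaussian noise with (H) or (C), we have $V(0,0)=Pv(x)$ and $K=0$, so the proof is complete.

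In all other cases $\varepsilon=1$. Expand $v$ to second order at $x^+$ in both $V(0,0)$ and $Pv(x)=\mathbb Ev(x^+-\eta\zeta(x))$. The linear terms have mean zero. The remainders are $O(\Upsilon)$ by the growth hypothesis, Assumption 1 and Lemma 6. With (6) we obtain
$$\mathbb E_kv(X_\eta)-Pv(x)=\frac{\eta^2}2(MKM-K):\nabla^2v(x^+)+O(\Upsilon).\tag{11}$$
This settles (H) and (C).

**Step 5: the correction in case (P).** Differentiating $Pv$ twice gives
$$\nabla^2Pv(x)=\mathbb E\big[(M-\eta\nabla\zeta)\,\nabla^2v(x^+-\eta\zeta)\,(M-\eta\nabla\zeta)-\eta\,\nabla^3F[\nabla v(x^+-\eta\zeta)]\big].$$
By Assumption 1, this differs from $M\nabla^2v(x^+)M$ by $O(\eta\Gamma e^{\kappa\sqrt\eta\,p})$ in operator norm. Therefore
$$\eta^2MKM:\nabla^2v(x^+)=\eta^2K:\nabla^2Pv(x)+O(\Upsilon).$$
Next, $|X_\eta-x|+|X_\eta-x^+|\le C\eta(p+\Theta)$. Lemma 2 and (9) then give
$$\eta^2K:\nabla^2v(x^+)=\eta^2\,\mathbb E_k\big[K(X_\eta):\nabla^2v(X_\eta)\big]+O(\Upsilon).$$
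Substituting these two relations into (11) proves the lemma. $\blacksquare$

### B.2 Energy Estimates

**Lemma 4.**

**(i)** For $n\eta\le T$ and $\mathcal E^*=\sup_{t\le T}\mathcal E(Z_t)$,
$$\Big\|\eta\sum_{k<n}(1+p_k^2)\Big\|_{L^2}\le C(1+\Delta+T),\qquad\mathbb P(\mathcal E^*>\Delta+CT+r)\le e^{-cr}.$$

**(ii)** Under the hypotheses of Theorem 2(c), with $\alpha=\mu\min\{c_0,1/4\}$, for every $n$,
$$\eta\sum_{k<n}e^{-\alpha\eta(n-1-k)}(1+\mathbb Ep_k^2)\le C(\Delta+1/\alpha).$$

*Proof.* Let $I_t=\int_0^t|\nabla\mathcal E(Z_r)|^2dr$. Since $|\eta H:S|\le C$, Itô's formula and Lemma 2 give
$$d\mathcal E(Z_t)\le-c_0\,dI_t+C\,dt+d\mathfrak m_t,\tag{12}$$
where $\mathfrak m$ is a martingale with $\langle\mathfrak m\rangle_t\le CI_t$. Put $\Xi=\sup_t(\mathfrak m_t-\frac{c_0}2I_t)$. For a small constant $c$, we have $\Xi\le\sup_t(\mathfrak m_t-\frac c2\langle\mathfrak m\rangle_t)$. The maximal inequality for the exponential supermartingale gives $\mathbb P(\Xi>r)\le e^{-cr}$. Integrating (12),
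$$\mathcal E(Z_t)+\frac{c_0}2I_t\le\Delta+Ct+\Xi.\tag{13}$$

For $t\in[k\eta,(k+1)\eta]$, the Lipschitz bound on $\nabla\mathcal E$ gives
$$p_k\le|\nabla\mathcal E(Z_t)|+\frac C\eta\int_{k\eta}^{(k+1)\eta}|\nabla\mathcal E(Z_r)|\,dr+C\Theta_k.$$
Average over $t$ and apply Cauchy–Schwarz to get
$$\eta p_k^2\le C(I_{(k+1)\eta}-I_{k\eta})+C\eta\Theta_k^2.\tag{14}$$
Part (i) follows from (7), (13) and (14).

For (ii), strong convexity and $\eta\mu\le1$ imply $|\nabla\mathcal E|^2\ge2\mu\mathcal E$. Thus (12) gives
$$\frac d{dt}\big(e^{\alpha t}\,\mathbb E\,\mathcal E(Z_t)\big)\le e^{\alpha t}\Big(C-\frac{c_0}2\mathbb E|\nabla\mathcal E(Z_t)|^2\Big).$$
Hence $\mathbb E\int_0^{n\eta}e^{-\alpha(n\eta-t)}dI_t\le C(\Delta+1/\alpha)$. Combine this with (7), (14) and $\alpha\eta\le1$. $\blacksquare$

### B.3 Regularity Along SGD

**Lemma 5.** Each $u^j$ is $C^3$ with $[u^j]<\infty$. Moreover:

1. For $j\eta\le T$, we have $Du^j(x)\le C_T[u]e^{\kappa\sqrt{f(x)}}$ with $\kappa=CT$.
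2. If $H\succeq-\ell I$ with $\ell\ge0$, then $[u^j]\le e^{(3\ell+9b)j\eta}[u]$.
3. Under the hypotheses of Theorem 2(c), $[u^j]\le C(1+j\eta)^2e^{-\mu j\eta/2}[u]$.

*Proof.* Let $\Psi(x)=x-\eta\nabla F(x;\xi)$ and $\ell(x)=\max\{0,-\lambda_{\min}(H(x))\}$. Since $M\succeq-I$,
$$\|\nabla\Psi(x)\|\le\beta:=1+\eta(\ell(x)+b),\qquad\|\nabla^2\Psi\|,\ \|\nabla^3\Psi\|\le\eta b.$$
By the chain rule, $D(v\circ\Psi)(x)$ is bounded by the norms of the first three derivatives of $v$ at $\Psi(x)$, with respective coefficients $\beta+2\eta b$, $\beta^2+3\beta\eta b$ and $\beta^3$. Each coefficient is at most $(\beta+2\eta b)^3$. All these derivatives are bounded, so we may differentiate under the expectation. Iterating along SGD started at $x$,
$$Du^j(x)\le[u]\,\mathbb E\exp\Big(3\eta\sum_{i<j}(\ell(x_i)+3b)\Big).\tag{15}$$
This proves the second claim.

For the first, let $j\ge1$ and $Q=j^{-1}\sum_{i<j}|\zeta_i|^2$, where $\zeta_i$ is the noise at step $i$. Convexity of the exponential gives $\mathbb Ee^{Q/b^2}\le2$. By Lemma 7(iii), $f(x_i)\le f(x)+TQ/(2\delta)$ for $i\le j$. Lemma 7(ii) then gives
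$$\ell(x_i)\le C\big(1+\sqrt{f(x)}+\sqrt{TQ}\big).$$
Insert this into (15) and use the exponential moment of $Q$.

For the third claim, we have $\|M\|\le1-\eta\mu$. For a unit vector $e$, the vector $\eta\nabla\zeta\,e$ is centered and has norm at most $\eta b$. Expanding the fourth power,
$$\mathbb E|\nabla\Psi\,e|^4\le|Me|^4+6|Me|^2\eta^2b^2+4|Me|\eta^3b^3+\eta^4b^4\le\big(|Me|^2+4\eta^2b^2\big)^2\le(1-\eta\mu)^2.$$
The last step uses $\eta\mu\le1/2$ and $8\eta b^2\le\mu$. Put $\theta=e^{-\eta\mu/2}\in[\frac12,1]$ and $a_{i,j}=\sup\|\nabla^iu^j\|$. The chain rule and Hölder's inequality give
$$\begin{aligned}a_{1,j+1}&\le\theta a_{1,j},\\a_{2,j+1}&\le\theta a_{2,j}+\eta b\,a_{1,j},\\a_{3,j+1}&\le\theta a_{3,j}+3\eta b\,a_{2,j}+\eta b\,a_{1,j}.\end{aligned}$$
Dividing by $\theta^{j+1}$ and summing the recursions in turn proves the claim. $\blacksquare$

### B.4 Proof of Theorem 2

Telescoping gives
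$$\mathbb E\,\widetilde u(X_{n\eta})-\widetilde{u^n}(x_0)=\sum_{k<n}\mathbb E\Big[\mathbb E_k\widetilde{u^{n-1-k}}(X_{(k+1)\eta})-\widetilde{Pu^{n-1-k}}(X_{k\eta})\Big].\tag{16}$$
In cases (H) and (C), the left side has absolute value $e_n$. In case (P), where $\varepsilon=1$, its absolute value differs from $e_n$ by at most $C\eta^2([u]+Du^n(x_0))$. By Lemma 5, this is within the bounds claimed in (a)–(c). It remains to bound the sum.

**Part (a).** By Lemma 5(1) and Lemma 7(i), Lemma 3 applies with $\kappa=CT$ and $\Gamma=C_T[u]e^{\kappa\sqrt{f(X_{k\eta})}}$. Lemma 7(i) also gives $\eta p_k^2\le4\mathcal E(Z_{k\eta})$. The absolute value of (16) is therefore at most
$$C_T\,\varepsilon[u]\eta^2\;\mathbb E\Big[e^{C_T\sqrt{\mathcal E^*}}\;\eta\sum_{k<n}(1+p_k^2)\Big].$$
By Cauchy–Schwarz and Lemma 4(i), the expectation is bounded in terms of $\delta,b,\Delta,T$.

**Parts (b)–(d).** Apply Lemma 3 with $\kappa=0$ and $\Gamma=[u^{n-1-k}]$. The absolute value of (16) is at most
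$$C\varepsilon\eta^3\sum_{k<n}[u^{n-1-k}]\,(1+\mathbb Ep_k^2).$$
For (b), use Lemma 5(2) and Lemma 4(i). For (c), Lemma 5(3) gives $[u^j]\le C_\mu e^{-\alpha j\eta}[u]$, and Lemma 4(ii) applies. For (d), we have $Y\equiv0$, so $p_k\le s$. $\blacksquare$

### B.5 Proof of Proposition 1

**1.** For small $\eta$, $f$ is convex with minimum $f(0)=0$, and $\Delta\le x_0^2/(2\eta)$. The function $w(t)=X_{\eta t}$ stays in $(0,x_0]$ and satisfies
$$w'=-\phi(\tfrac12-\eta w)\,\frac{w+\eta w^2}2=-(\log2)w+\eta(\log2-2)w^2+O(\eta^2w^3).$$
Here we used $\phi(\frac12)=2\log2$ and $\phi'(\frac12)=4\log2-4$. Variation of constants first gives $w(t)=2^{-t}x_0+O(\eta x_0^2)$, and then
$$X_\eta=\frac{x_0}2+\frac{\log2-2}{4\log2}\,\eta x_0^2+O(\eta^2x_0^3).$$
Since $x_1=x_0/2-\eta x_0^2/2$,
$$X_\eta-x_1=\Big(\frac34-\frac1{2\log2}+O(\eta)\Big)\eta x_0^2.$$
The leading coefficient is positive because $\log2>2/3$. Finally, $\eta x_0^2\ge2\Delta\eta^2$.

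**2.** Here $|x_0|=2\sqrt{\Delta\eta}$. In one step, SGD multiplies $x_0$ by $1/2$, SME-1 by $e^{-1/2}$, and SME-2 by $e^{-5/8}$.

**3.** Run independent copies $X^\pm$ from $\pm r$. If they have not met by time $\eta$, continuity gives $X^+_\eta>X^-_\eta$. On the event that they have met, the strong Markov property gives them the same law at time $\eta$. Hence $\mathbb Eu(X_\eta^+)-\mathbb Eu(X_\eta^-)\ge0$. SGD maps $\pm r$ to $\mp r/2$, so its corresponding difference is $-2\tanh(r/2)$. One of the two errors is therefore at least $\tanh(r/2)$. $\blacksquare$

### B.6 Helper Lemmas

**Lemma 6** (cf. Pinelis, 1994). If a continuous $\mathbb R^d$-valued martingale $L$ starts at zero and satisfies $\operatorname{tr}\langle L\rangle\le\sigma^2$, then $\mathbb P(\sup|L|\ge r)\le2e^{-r^2/(2\sigma^2)}$. The same tail bound holds for a centered Gaussian vector whose covariance has trace at most $\sigma^2$.

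*Proof.* The Hessian of $\cosh(\theta|w|)$ is at most $\theta^2\cosh(\theta|w|)I$. Hence $\cosh(\theta|L_t|)e^{-\theta^2\operatorname{tr}\langle L\rangle_t/2}$ is a nonnegative supermartingale. Apply the maximal inequality with $\theta=r/\sigma^2$. A centered Gaussian vector is the terminal value of such a martingale. $\blacksquare$

**Lemma 7.** Under Assumptions 1–2 with $\inf f=0$, for all $x,h$:

- (i) $\eta|g(x)|^2\le4f(x)$ and $\sqrt{f(x+h)}\le\sqrt{f(x)}+|h|/\sqrt\eta$.
- (ii) $\ell(x)^3\le\frac32b^2f(x)$.
- (iii) $f(x-\eta(g(x)+h))\le f(x)+\eta|h|^2/(2\delta)$.

*Proof.* (i) Since $\eta H\preceq2I$,
$$0\le f(x+h)\le f(x)+g(x)\cdot h+|h|^2/\eta.$$
Taking $h=-\eta g(x)/2$ proves the first inequality. It follows that the right side is at most $(\sqrt{f(x)}+|h|/\sqrt\eta)^2$.

(ii) This is the negative curvature estimate familiar from Nesterov and Polyak (2006). If $\ell(x)>0$, choose a unit eigenvector $e$ for the eigenvalue $-\ell(x)$, signed so that $g(x)\cdot e\le0$. For $t\ge0$,
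$$0\le f(x+te)\le f(x)-\ell(x)t^2/2+bt^3/6.$$
Take $t=2\ell(x)/b$.

(iii) Put $w=g(x)+h$. Since $\eta H\preceq(2-\delta)I$,
$$f(x-\eta w)-f(x)\le\eta\,h\cdot w-\frac{\eta\delta}2|w|^2\le\frac{\eta|h|^2}{2\delta}.\qquad\blacksquare$$

## C Exact Recovery and Escape Analysis

### C.1 Proof of Proposition 2

The matrices $A$, $B$ and $S$ are constant and $g$ is affine. Identity (10) uses only Lemma 1, and here it holds with $R=0$. Thus $X_{(k+1)\eta}=X_{k\eta}-\eta g(X_{k\eta})+N_\eta$. The increment $N_\eta$ is independent of the past and has law $\mathcal N(0,\eta^2q_M(S))=\mathcal N(0,\eta^2\Sigma)$. This is the transition of SGD. $\blacksquare$

### C.2 Proof of Theorem 3

Constants may now depend on $\sigma_0$. Note that $d\le\operatorname{tr}S/\sigma_0\le C$. HA-SME has locally Lipschitz coefficients of linear growth, so its solution is unique and Markov.

We use the following superposition principle (Trevisan, 2016, Theorem 2.5). Let a narrowly continuous curve of probability measures $\gamma_t$ solve weakly the Fokker–Planck equation with Borel drift $\beta_t$ and positive semidefinite Borel diffusion matrix $a_t$. If $\int_0^1\int(|\beta_t|+\|a_t\|)\,d\gamma_t\,dt<\infty$, then the associated martingale problem has a solution with marginals $\gamma_t$.

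**Step 1: rescaling.** Start HA-SME at $x$ and let $p=|g(x)|$. For $t\in[0,1]$, the process $w_t=(X_{\eta t}-x)/\eta$ has drift and diffusion matrix
$$\beta(w)=-[\phi(M)g](x+\eta w),\qquad a(w)=S(x+\eta w).$$
Let $\bar\beta(w)=-\phi(M(x))(g(x)+\eta H(x)w)$. By Lemma 2 and Taylor's theorem,
$$|\beta(w)|\le C(p+|w|),\qquad|\beta(w)-\bar\beta(w)|\le C\rho\eta^2|w|(p+|w|),\qquad\|\nabla a\|\le C\rho\eta^2.\tag{17}$$
The Fourier representation in Lemma 2 and $f\in C^4$ show that $a$ is $C^2$.

**Step 2: a diffusion with Gaussian marginals.** Temporarily start $w$ from $\mathcal N(0,\nu I)$, with $\nu\in(0,1]$. The linear SDE with coefficients $(\bar\beta,a(0))$ and the same initial law has marginals $\gamma_t=\mathcal N(\mathsf m_t,\mathsf C_t)$, where
$$|\mathsf m_t|\le Ctp,\qquad\mathsf C_t\succeq c(t+\nu)I.$$
Define
$$\hat\beta_t(w)=\bar\beta(w)+\tfrac12\operatorname{div}a(w)-\tfrac12\big(a(w)-a(0)\big)\mathsf C_t^{-1}(w-\mathsf m_t).$$
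Since $\nabla\log\gamma_t=-\mathsf C_t^{-1}(w-\mathsf m_t)$,
$$\hat\beta_t\gamma_t-\tfrac12\operatorname{div}(a\gamma_t)=\bar\beta\gamma_t-\tfrac12\operatorname{div}(a(0)\gamma_t).$$
So $\gamma_t$ also solves the Fokker–Planck equation with coefficients $(\hat\beta_t,a)$. For fixed $\nu$, both $\hat\beta_t$ and $a^{1/2}$ are locally Lipschitz with linear growth. The corresponding SDE has a unique solution, and by superposition its marginals are $\gamma_t$.

**Step 3: entropy of one step.** This SDE has the same diffusion matrix and initial law as $w$. Apply Girsanov's theorem up to the exit time from a ball, and let the radius tend to infinity using lower semicontinuity of relative entropy. Passing to the time-one marginals gives
$$\mathrm{KL}(\operatorname{Law}(w_1)\,\|\,\gamma_1)\le\frac1{2\sigma_0}\int_0^1\mathbb E|\beta(w_t)-\hat\beta_t(w_t)|^2dt.$$
By (17), Lemma 6 and Gronwall's inequality, $\|w_t\|_{L^4}\le C(1+p)\sqrt{t+\nu}$. The same bound holds for $|\mathsf m_t|$. Hence
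$$\|\beta(w_t)-\hat\beta_t(w_t)\|_{L^2}\le C\rho\eta^2\Big(1+p^2+\frac{\|w_t\|_{L^4}\|w_t-\mathsf m_t\|_{L^4}}{t+\nu}\Big)\le C\rho\eta^2(1+p^2),$$
uniformly in $\nu$.

Let $\nu\downarrow0$. The law of $w_1$ converges weakly to its law with initial point $0$. By Lemma 1, $\gamma_1$ converges to $\mathcal N(-g(x),\Sigma)$. Joint lower semicontinuity and affine invariance of relative entropy give
$$\mathrm{KL}\big(\operatorname{Law}(X_\eta\mid X_0=x)\,\big\|\,\mathcal N(x-\eta g(x),\eta^2\Sigma)\big)\le C\rho^2\eta^4(1+|g(x)|^4).$$

**Step 4: summation.** Outside $U$, the two stopped chains have the same transition kernel. The chain rule for relative entropy therefore gives (5), and Pinsker's inequality gives the second conclusion. The lower bound on $f$ has not been used so far.

For the first conclusion, Lemma 4(i) gives
$$\eta^4\,\mathbb E\sum_{k<n}(1+p_k^4)\le\eta^2\,\mathbb E\Big(\eta\sum_{k<n}(1+p_k^2)\Big)^2\le C\eta^2(1+\Delta+T)^2.$$
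Insert this into (5) and apply Pinsker's inequality. $\blacksquare$
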